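# On the Soundness of Probabilistic Alternating Simulations: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Pang state that a probabilistic alternating forward simulation for a player preserves that player's fragment of probabilistic alternating-time temporal logic. We show that this statement is false, for two independent reasons, and give a short elementary proof of a corrected one. In games with finitely many states and actions, a forward simulation for a coalition transfers the coalition's guarantees in this fragment on average over the initial state, provided that it preserves the operands of the objective. Hence formulas of the fragment that mention only this coalition are preserved if the simulation relates states to states, or if all probability bounds are "at least 1". The proof needs neither determinacy nor the quantitative $\mu$-calculus.

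## 1 Introduction

A simulation certifies, one transition at a time, that one system can match another. It is *sound* for a logic if it carries the formulas of that logic from the simulated system to the simulating one. Zhang and Pang [ZP10] study two such relations on probabilistic games. Probabilistic alternating simulation relates states to states, and its *forward* variant relates states to distributions. Their main result [ZP10, Theorem 1] says that every forward simulation for player I preserves $\mathbb L_{\mathrm I}$, a fragment of probabilistic alternating-time temporal logic (PATL).[^1] That theorem cannot be proved as stated, because it has counterexamples. We present them, correct the statement, and prove the correction from first principles.

[^1]: Statements and numbering of [ZP10] refer to the arXiv text of March 2010.

*Related work.* The relations of [ZP10] combine the alternating simulation of Alur et al. [AHKV98] with the probabilistic simulations of Segala and Lynch [SL95, Seg95]. PATL is due to Chen and Lu [CL07]. The argument in [ZP10] builds two matching infinite executions and decomposes them level by level. It then appeals to determinacy [Mar98] and to optimal strategies obtained from the quantitative $\mu$-calculus [dAM04]. Later papers of Zhang and Pang quote soundness for the state-to-state relation [ZP12] and characterize that relation by a different logic, interpreted over distributions [ZP19].

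The closest work in method is that of de Alfaro, Majumdar, Raman and Stoelinga [dAMRS08]. They compare states of a two-player game through the one-step predecessor operator, and characterize the resulting metrics and relations by the quantitative $\mu$-calculus. Together with the fixed-point description of winning probabilities in [dAM04], this is the shortest earlier route we know to soundness of the state-to-state relation. It does not treat forward simulations. Our Lemma 3 adapts their comparison to relations between states and distributions.

Our other two lemmas are standard, and we include their proofs. Backward induction for stochastic games goes back to Shapley [Sha53]. For the finite-horizon approximation of reachability see, e.g., [KMST24, Lemma 8]. Evangelidis and Parker [EP26] also argue by induction on value iterates, to justify symmetry quotients. Chatterjee, Chmelík and Daca [CCD14] impose several simulation conditions on one relation, as we do for formulas with several coalitions.

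*Our contribution.* We identify two failures of [ZP10, Theorem 1], of which we know no earlier record. A forward simulation controls only an average of winning probabilities, and a simulation for player I does not control the empty coalition. We then prove, for finite games, the averaged statement (Theorem 1) and the corrected soundness theorem (Theorem 2). The latter requires a simulation for each coalition in the formula, and restricts either the relation to point distributions or the probability bounds to $\ge 1$. The counterexamples show that these restrictions cannot be dropped.

The proof reduces to a finite horizon *before* it compares the two games. What remains is to iterate one inequality. We construct no matching executions, split no distributions, and use no metric, fixed-point theorem or minimax theorem. For this reason the proof also covers coalitions whose members randomize independently, a setting that differs from the two-player one [BHM+26].

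*Structure of the paper.* Sect. 2 and Sect. 3 fix notation and the model. Sect. 4 gives the logic and the two standard lemmas. Sect. 5 defines the simulations and presents the counterexamples. Soundness is proved in Sect. 6 and extended to bisimulation in Sect. 7. Sect. 8 concludes.

## 2 Preliminaries

For a finite set $S$, let $\mathcal D(S)$ be the set of probability distributions on $S$. The support of $\Delta$ is $\lceil\Delta\rceil$, and $\overline s$ is the point distribution at $s$. A *valuation* is a function $f:S\to[0,1]$. Its expectation is written $f(\Delta)=\sum_s\Delta(s)f(s)$.

The *lifting* of $\mathcal R\subseteq S\times\mathcal D(S')$ is defined as follows. We have $\Delta\mathrel{\overline{\mathcal R}}\Delta'$ if there are pairs $s_i\mathrel{\mathcal R}\Theta_i$ and weights $p_i>0$ with sum 1 such that
$$\Delta=\sum_i p_i\,\overline{s_i}\qquad\text{and}\qquad\Delta'=\sum_i p_i\,\Theta_i .$$
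We regard a relation $\mathcal R\subseteq S\times S'$ as a special case, by identifying $t$ with $\overline t$. Its lifting is then the usual lifting by weight functions.

## 3 Probabilistic Game Structures

Fix a finite set $\Sigma$ of players. A *probabilistic game structure* $\mathcal G$ consists of

- a finite set $S$ of states, with a labelling $\mathcal L:S\to 2^{\mathtt{Prop}}$,
- a finite nonempty set $\mathtt{Act}_i$ of actions for each player $i$,[^2]
- a transition function $\delta:S\times\prod_i\mathtt{Act}_i\to\mathcal D(S)$.

[^2]: Finiteness of the action sets is implicit in [ZP10], whose Lemma 2 takes optimal solutions of matrix games. It is explicit in [ZP12, Definition 1]. We omit the designated initial state, which plays no role.

A *coalition* is a set $A\subseteq\Sigma$, and $\overline A=\Sigma\setminus A$. An *$A$-move* is an element of the compact set $\prod_{i\in A}\mathcal D(\mathtt{Act}_i)$. In particular, the empty coalition has exactly one move. Given an $A$-move $x$ and an $\overline A$-move $y$, let $\delta(s,x,y)$ be the distribution of the successor of $s$ when all players draw their actions independently according to $x$ and $y$. Its entries are polynomials in $x$ and $y$.

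An *$A$-strategy* assigns an $A$-move to each history $h\in S^+$. An $A$-strategy $\sigma$, an $\overline A$-strategy $\tau$ and an initial distribution $\Delta$ determine a probability measure $\Pr^{\sigma,\tau}_\Delta$ on the plays in $S^\omega$. With $h_m=s_0\ldots s_m$, the plays that begin with $h_n$ have probability
$$\Delta(s_0)\prod_{m<n}\delta\big(s_m,\sigma(h_m),\tau(h_m)\big)(s_{m+1}).\tag{1}$$

## 4 Probabilistic Alternating-Time Temporal Logic

The fragment $\mathbb L_\Sigma$ of PATL has the grammar
$$\phi:=p\mid\neg p\mid\phi_1\wedge\phi_2\mid\phi_1\vee\phi_2\mid\langle\!\langle A\rangle\!\rangle^{\bowtie\alpha}\bigcirc\phi_1\mid\langle\!\langle A\rangle\!\rangle^{\bowtie\alpha}\phi_1\mathtt U^{\le k}\phi_2\mid\langle\!\langle A\rangle\!\rangle^{>\alpha}\phi_1\mathtt U\phi_2,$$
where $p\in\mathtt{Prop}$, $A\subseteq\Sigma$, ${\bowtie}\in\{>,\ge\}$, $\alpha\in[0,1]$ and $k\in\mathbb N$. The logic $\mathbb L_{\mathrm I}$ of [ZP10] is obtained by taking $\Sigma=\{\mathrm I,\mathrm{II}\}$ and allowing the coalitions $\{\mathrm I\}$ and $\emptyset$.

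In a *strategy formula* $\langle\!\langle A\rangle\!\rangle^{\bowtie\alpha}\psi$, we call $\bowtie\alpha$ the *bound*, and the formulas $\phi_i$ the *operands* of $\psi$. A play $s_0s_1\ldots$ satisfies $\bigcirc\phi_1$ if $s_1\models\phi_1$. It satisfies $\phi_1\mathtt U^{\le k}\phi_2$ if there is $n\le k$ with $s_n\models\phi_2$ and $s_m\models\phi_1$ for all $m<n$. It satisfies $\phi_1\mathtt U\phi_2$ if this holds for some $k$. We write
$$\Delta\Vdash\langle\!\langle A\rangle\!\rangle^{\bowtie\alpha}\psi\quad\text{iff}\quad\exists\sigma\ \forall\tau:\ \Pr\nolimits^{\sigma,\tau}_\Delta(\psi)\bowtie\alpha,$$
where $\sigma$ ranges over $A$-strategies and $\tau$ over $\overline A$-strategies. For a strategy formula $\phi$, the meaning of $s\models\phi$ is $\overline s\Vdash\phi$. Literals and Boolean connectives have their usual meaning.

As in [ZP10], $\Delta\models\phi$ means that *every* state in $\lceil\Delta\rceil$ satisfies $\phi$. The auxiliary relation $\Delta\Vdash\phi$ asks only that the bound be met *on average* over the initial state.

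**Reduction to a Finite Horizon**

The grammar allows only strict bounds on unbounded until. Such a bound is always met at a finite horizon.

**Lemma 1.** *$\Delta\Vdash\langle\!\langle A\rangle\!\rangle^{>\alpha}\phi_1\mathtt U\phi_2$ iff $\Delta\Vdash\langle\!\langle A\rangle\!\rangle^{>\alpha}\phi_1\mathtt U^{\le k}\phi_2$ for some $k\in\mathbb N$.*

*Proof.* The events $\phi_1\mathtt U^{\le k}\phi_2$ increase to $\phi_1\mathtt U\phi_2$, which gives the "if" direction. Conversely, let $\sigma$ witness the left side. Then the increasing sets
$$O_k=\{\tau\mid\Pr\nolimits^{\sigma,\tau}_\Delta(\phi_1\mathtt U^{\le k}\phi_2)>\alpha\}$$
cover the space of $\overline A$-strategies. This space is a countable product of compact sets, so it is compact. Each $O_k$ is open, since by (1) the probability that defines it is a polynomial in finitely many coordinates of $\tau$. Hence some $O_k$ is the whole space. □

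**Backward Induction**

Fix a coalition $A$. For a valuation $f$ define
$$(\mathrm{Pre}\,f)(s)=\max_x\min_y f(\delta(s,x,y)),$$
where $x$ ranges over $A$-moves and $y$ over $\overline A$-moves. The extrema are attained, by continuity and compactness. Let $\chi_\phi$ be the indicator of the states that satisfy $\phi$. For $\psi=\bigcirc\phi_1$ put $v_\psi=\mathrm{Pre}\,\chi_{\phi_1}$. For $\psi=\phi_1\mathtt U^{\le k}\phi_2$ put $v_\psi=v_k$, where
$$v_0=\chi_{\phi_2},\qquad v_{j+1}=\max\big(\chi_{\phi_2},\ \chi_{\phi_1}\cdot\mathrm{Pre}\,v_j\big).\tag{2}$$

**Lemma 2.** *If $\psi$ is $\bigcirc\phi_1$ or $\phi_1\mathtt U^{\le k}\phi_2$, then $\Delta\Vdash\langle\!\langle A\rangle\!\rangle^{\bowtie\alpha}\psi$ iff $v_\psi(\Delta)\bowtie\alpha$.*

*Proof.* It suffices to show that

- (a) some $\sigma$ achieves $\Pr^{\sigma,\tau}_\Delta(\psi)\ge v_\psi(\Delta)$ against every $\tau$, and
- (b) every $\sigma$ has a reply $\tau$ with $\Pr^{\sigma,\tau}_\Delta(\psi)\le v_\psi(\Delta)$.

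For $\bigcirc\phi_1$, both follow by applying the definition of $\mathrm{Pre}$ at each initial state.

For $\phi_1\mathtt U^{\le k}\phi_2$, consider a history $h$ with $k-j$ transitions and last state $s$, where $0\le j\le k$. Let $P(h)$ be the probability, when $\sigma$ and $\tau$ continue from $h$, that the play from $s$ onwards satisfies $\phi_1\mathtt U^{\le j}\phi_2$. If $j=0$ then $P(h)=v_0(s)$, and otherwise
$$P(h)=\max\Big(\chi_{\phi_2}(s),\ \chi_{\phi_1}(s)\sum_u\delta(s,\sigma(h),\tau(h))(u)\,P(hu)\Big).$$
For (a), let $\sigma(h)$ attain the maximum in $(\mathrm{Pre}\,v_{j-1})(s)$ whenever $j\ge1$. Comparison with (2) gives $P(h)\ge v_j(s)$ by induction on $j$, for every $\tau$. For (b), let $\tau(h)$ minimize $y\mapsto v_{j-1}(\delta(s,\sigma(h),y))$. This minimum is at most $(\mathrm{Pre}\,v_{j-1})(s)$, so the same induction gives $P(h)\le v_j(s)$. In both cases, take $j=k$ and average over $\Delta$. □

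## 5 Probabilistic Alternating Simulation Relations

Let $\mathcal G$ and $\mathcal G'$ be game structures with the same players. Primes mark the objects that belong to $\mathcal G'$.

**Definition 1.** *A relation $\mathcal R\subseteq S\times\mathcal D(S')$ is a* forward $A$-simulation *if $s\mathrel{\mathcal R}\Theta$ implies the following.*

- *$\mathcal L(s)=\mathcal L'(t)$ for all $t\in\lceil\Theta\rceil$.*
- *For every $A$-move $x$ of $\mathcal G$ there are $A$-moves $(x_t)_{t\in S'}$ of $\mathcal G'$ such that, for all $\overline A$-moves $(y_t)_{t\in S'}$ of $\mathcal G'$, some $\overline A$-move $y$ of $\mathcal G$ satisfies*
$$\delta(s,x,y)\ \mathrel{\overline{\mathcal R}}\ \sum_t\Theta(t)\,\delta'(t,x_t,y_t).$$

*It is an* $A$-simulation *if moreover it relates states only to point distributions.*

A family of moves indexed by states is what [ZP10] calls a level-1 strategy. So for two players and $A=\{\mathrm I\}$, these two notions are those of Definitions 2 and 1 of [ZP10], respectively.

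We say that $\mathcal R$ *preserves* $\phi$ if $s\mathrel{\mathcal R}\Theta$ and $s\models\phi$ imply $\Theta\models\phi$. By the definition of lifting, this is equivalent to
$$\Delta\mathrel{\overline{\mathcal R}}\Delta'\ \text{ and }\ \Delta\models\phi\quad\text{imply}\quad\Delta'\models\phi.$$
Thus [ZP10, Theorem 1] asserts that every forward I-simulation preserves every formula of $\mathbb L_{\mathrm I}$.

**Two Counterexamples**

In both examples, $g$ and $b$ are absorbing states present in both games. The only proposition is $p$, and it holds only at $g$. We call the bounds $\ge0$ and $>1$ *trivial*.

*Example 1.* Give each player a single action and let $0<q<1$. The other states and their transitions are
$$\begin{aligned}
\mathcal G:&\quad r\to\overline s,\qquad s\to q\,\overline g+(1-q)\,\overline b,\\
\mathcal G':&\quad r'\to\Theta=q\,\overline{t_1}+(1-q)\,\overline{t_0},\qquad t_1\to\overline g,\qquad t_0\to\overline b.
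\end{aligned}$$
So $\mathcal G'$ tosses its coin one step earlier than $\mathcal G$. This is the familiar way of separating forward simulation from simulation (cf. [ZP10, Fig. 2]). The relation
$$\{(r,\overline{r'}),\ (s,\Theta),\ (g,\overline g),\ (b,\overline b)\}$$
is a forward I-simulation. Indeed, the successors of $r$ and $r'$ are related through $(s,\Theta)$, while $s$ and $\Theta$ both lead to $q\,\overline g+(1-q)\,\overline b$.

Let $\bowtie\alpha$ be any nontrivial bound other than $\ge1$, and choose $q>\alpha$. The formula $\phi=\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}\bigcirc p$ holds at $s$ and fails at $t_0$. Hence $\Theta\not\models\phi$, and $\phi$ is not preserved. The same happens with $\neg p\,\mathtt U^{\le1}p$, or for strict bounds with $\neg p\,\mathtt U\,p$, in place of $\bigcirc p$.

Moreover, $\langle\!\langle\mathrm I\rangle\!\rangle^{\ge1}\bigcirc\phi$ holds at $r$ and fails at $r'$. The assertion therefore fails even between point distributions. No other definition of $\Delta\models\phi$ can rescue it, as long as $\overline s$ satisfies the same formulas as $s$. □

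The argument in [ZP10] passes over this point when it applies its Lemma 3, which concerns a single state, to a probability averaged over $\Delta'$.

*Example 2.* Give each player the actions 0 and 1. In $\mathcal G$, a state $s$ moves to $g$ under every joint action. In $\mathcal G'$, a state $t$ moves to $b$ under $(1,1)$, and to $g$ otherwise. The relation $\{(s,t),(g,g),(b,b)\}$ is an I-simulation, because player I can always choose 0 at $t$. Its converse is also an I-simulation, because player II can always reply with 0 at $t$.

For every nontrivial bound, $\langle\!\langle\emptyset\rangle\!\rangle^{\bowtie\alpha}\bigcirc p$ belongs to $\mathbb L_{\mathrm I}$ and holds at $s$. It fails at $t$, where both players may choose 1. □

## 6 Forward Simulation is Sound on Average

Fix a forward $A$-simulation $\mathcal R$. For valuations $f$ on $S$ and $f'$ on $S'$, define
$$f\preceq f'\quad\text{iff}\quad f(s)\le f'(\Theta)\text{ whenever }s\mathrel{\mathcal R}\Theta.$$
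Then $\mathcal R$ preserves $\phi$ exactly when $\chi_\phi\preceq\chi'_\phi$. Taking the weighted sum in the definition of lifting shows that
$$f\preceq f'\ \text{ and }\ \Delta\mathrel{\overline{\mathcal R}}\Delta'\quad\text{imply}\quad f(\Delta)\le f'(\Delta').\tag{3}$$
The following lemma is the only place in the proof where the second clause of Definition 1 is used.

**Lemma 3.** *If $f\preceq f'$, then $\mathrm{Pre}\,f\preceq\mathrm{Pre}'f'$.*

*Proof.* Let $s\mathrel{\mathcal R}\Theta$, and let $x$ attain the maximum in $(\mathrm{Pre}\,f)(s)$. Definition 1 supplies moves $(x_t)$. Choose each $y_t$ to minimize $f'(\delta'(t,x_t,y_t))$, and let $y$ be the move that Definition 1 supplies for $(y_t)$. Then
$$(\mathrm{Pre}\,f)(s)\ \le\ f(\delta(s,x,y))\ \le\ \sum_t\Theta(t)\,f'(\delta'(t,x_t,y_t))\ \le\ (\mathrm{Pre}'f')(\Theta).$$
The three inequalities hold by the choice of $x$, by (3), and by the choice of the $y_t$. □

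**Theorem 1.** *Let $\phi=\langle\!\langle A\rangle\!\rangle^{\bowtie\alpha}\psi$ belong to $\mathbb L_\Sigma$, and let $\mathcal R$ be a forward $A$-simulation that preserves the operands of $\psi$. If $\Delta\mathrel{\overline{\mathcal R}}\Delta'$ and $\Delta\Vdash\phi$, then $\Delta'\Vdash\phi$.*

*Proof.* By Lemma 1, applied in both games, we may assume that $\psi$ is $\bigcirc\phi_1$ or $\phi_1\mathtt U^{\le k}\phi_2$. By Lemma 2 and (3), it suffices to prove $v_\psi\preceq v'_\psi$. For $\bigcirc\phi_1$, this is Lemma 3 applied to $\chi_{\phi_1}\preceq\chi'_{\phi_1}$.

For until, we show $v_j\preceq v'_j$ by induction on $j$. The case $j=0$ is the preservation of $\phi_2$. Assume $v_j\preceq v'_j$ and let $s\mathrel{\mathcal R}\Theta$.

- If $s\models\phi_2$, then $\Theta\models\phi_2$, so $v'_{j+1}(\Theta)=1$.
- If $s$ satisfies neither operand, then $v_{j+1}(s)=0$.
- Otherwise $s$ satisfies $\phi_1$ but not $\phi_2$. Then $\Theta\models\phi_1$, and (2) and Lemma 3 give
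$$v_{j+1}(s)=(\mathrm{Pre}\,v_j)(s)\le(\mathrm{Pre}'v'_j)(\Theta)\le v'_{j+1}(\Theta).$$

In each case $v_{j+1}(s)\le v'_{j+1}(\Theta)$. □

An average bound holds at every state of the support if there is only one such state, or if the bound is $\ge1$. This gives the corrected form of [ZP10, Theorem 1].

**Theorem 2.** *Let $\phi\in\mathbb L_\Sigma$, and let $\mathcal R$ be a forward $A$-simulation for each $A$ in a nonempty set of coalitions that includes all those occurring in $\phi$.*

1. *If $\mathcal R$ relates states only to point distributions, then $\mathcal R$ preserves $\phi$.*
2. *If every bound in $\phi$ is $\ge1$, then $\mathcal R$ preserves $\phi$.*
3. *If every bound that occurs inside an operand is $\ge1$, then $s\mathrel{\mathcal R}\overline t$ and $s\models\phi$ imply $t\models\phi$.*

*Proof.* We prove parts 1 and 2 by induction on $\phi$. Literals are preserved because labels agree, and preservation is closed under $\wedge$ and $\vee$. Let $\phi=\langle\!\langle A\rangle\!\rangle^{\bowtie\alpha}\psi$, with $s\mathrel{\mathcal R}\Theta$ and $s\models\phi$. The induction hypothesis and Theorem 1 give $\Theta\Vdash\phi$.

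In part 1, $\Theta$ is a point distribution, so $\Theta\models\phi$. In part 2, some $\sigma$ satisfies
$$\sum_t\Theta(t)\Pr\nolimits^{\sigma,\tau}_{\overline t}(\psi)=1\quad\text{for every }\tau.$$
Hence $\Pr^{\sigma,\tau}_{\overline t}(\psi)=1$ for every $t\in\lceil\Theta\rceil$ and every $\tau$, and again $\Theta\models\phi$.

In part 3, $\phi$ is built with $\wedge$ and $\vee$ from literals and from strategy formulas whose operands are preserved, by part 2. The literals pass from $s$ to $t$ because labels agree. The strategy formulas do so by Theorem 1, with $\Delta=\overline s$ and $\Delta'=\overline t$. □

For two players, part 1 says that an I-simulation preserves every formula of $\mathbb L_{\mathrm I}$ without $\langle\!\langle\emptyset\rangle\!\rangle$, with arbitrary bounds and nesting. It preserves all of $\mathbb L_{\mathrm I}$ if it is also an $\emptyset$-simulation. Part 2 excludes unbounded until, which carries only strict bounds. Part 3 allows it, and any bound of the grammar, in the outermost strategy formulas.

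By Example 1, no further nontrivial bound can be admitted in part 2 or in the operands of part 3. By Example 2, a simulation for $A$ cannot be replaced by a simulation for a larger coalition.

## 7 Probabilistic Alternating Bisimulation

A relation $\mathcal R\subseteq S\times S'$ is an *$A$-bisimulation* if both $\mathcal R$ and its converse are $A$-simulations. Let $\mathbb L_\Sigma^+$ extend $\mathbb L_\Sigma$ by allowing negation of any state formula.

Theorem 2 of [ZP10] states that I-bisimilar states agree on all such formulas with coalitions $\{\mathrm I\}$ and $\emptyset$. The relation in Example 2 is an I-bisimulation, so this statement also fails for $\emptyset$. The hypothesis on coalitions is the only correction it needs.

**Theorem 3.** *Let $\phi\in\mathbb L^+_\Sigma$, and let $\mathcal R$ be an $A$-bisimulation for each $A$ in a nonempty set of coalitions that includes all those occurring in $\phi$. If $s\mathrel{\mathcal R}t$, then $s\models\phi$ iff $t\models\phi$.*

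*Proof.* We use induction on $\phi$. Propositions and Boolean connectives are immediate. For a strategy formula, the induction hypothesis says that both $\mathcal R$ and its converse preserve the operands. Apply Theorem 1 to each of the two relations, with point distributions. □

## 8 Conclusion and Future Work

The soundness theorem of [ZP10] fails for general forward simulations and for the empty coalition. For finite games, its corrected forms follow from one observation, that the predecessor operator respects the comparison $f(s)\le f'(\Theta)$. Backward induction applies this observation to bounded objectives, and compactness reduces unbounded until to the bounded case.

We leave two questions aside. Theorem 2 is sharp as regards the bounds it admits, but it does not describe all formulas that forward simulations preserve. Also, like [ZP10], we do not treat unbounded until with a non-strict bound. Such a bound need not be met at any finite horizon, so Lemma 1 does not extend to it.

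## References

[AHKV98] R. Alur, T. A. Henzinger, O. Kupferman, and M. Y. Vardi. Alternating refinement relations. In *Proc. CONCUR*, LNCS 1466, pages 163–178. Springer, 1998.

[BHM+26] L. Brice, T. A. Henzinger, A. Montaseri, A. Shafiee, and K. S. Thejaswini. Randomise alone, reach as a team. arXiv:2603.07094, 2026.

[CCD14] K. Chatterjee, M. Chmelík, and P. Daca. CEGAR for qualitative analysis of probabilistic systems. arXiv:1405.0835, 2014.

[CL07] T. Chen and J. Lu. Probabilistic alternating-time temporal logic and model checking algorithm. In *Proc. FSKD*, pages 35–39. IEEE Computer Society, 2007.

[dAM04] L. de Alfaro and R. Majumdar. Quantitative solution of omega-regular games. *Journal of Computer and System Sciences*, 68(2):374–397, 2004.

[dAMRS08] L. de Alfaro, R. Majumdar, V. Raman, and M. Stoelinga. Game refinement relations and metrics. *Logical Methods in Computer Science*, 4(3), 2008. arXiv:0806.4956.

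[EP26] A. Evangelidis and D. Parker. Symmetry reduction for concurrent stochastic games. arXiv:2612.07957, 2026.

[KMST24] S. Kiefer, R. Mayr, M. Shirmohammadi, and P. Totzke. Memoryless strategies in stochastic reachability games. arXiv:2401.13390, 2024.

[Mar98] D. A. Martin. The determinacy of Blackwell games. *Journal of Symbolic Logic*, 63(4):1565–1581, 1998.

[Seg95] R. Segala. A compositional trace-based semantics for probabilistic automata. In *Proc. CONCUR*, LNCS 962, pages 234–248. Springer, 1995.

[Sha53] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39(10):1095–1100, 1953.

[SL95] R. Segala and N. A. Lynch. Probabilistic simulations for probabilistic processes. *Nordic Journal of Computing*, 2(2):250–273, 1995.

[ZP10] C. Zhang and J. Pang. On probabilistic alternating simulations. arXiv:1003.0788, 2010. Conference version in *Proc. IFIP TCS*, IFIP AICT 323, pages 71–85, 2010.

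[ZP12] C. Zhang and J. Pang. An algorithm for probabilistic alternating simulation. In *Proc. SOFSEM*, LNCS 7147, pages 431–442. Springer, 2012. arXiv:1106.1978.

[ZP19] C. Zhang and J. Pang. Characterising probabilistic alternating simulation for concurrent games. arXiv:1907.03928, 2019.
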